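# HOW FAR MONOTONICITY CAN BE RELAXED IN MERIT FUNCTION REFORMULATIONS OF VARIATIONAL INEQUALITIES ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stationary points of the Fischer–Burmeister merit function of a variational inequality on a polytope are solutions if the Jacobian of the underlying map is positive semidefinite. We ask how indefinite the Jacobian of an affine map can be, relative to its norm, if this conclusion is to hold for every constant term. For the worst polytope given by $m$ inequalities in $\mathbb R^n$, the answer has the exact order $(n/m)^2$. We ask the same question for the local minimizers of an arbitrary merit function that is jointly continuous in its variables and the constant term and has a bounded set of zeros over each solution. The answer is then at most of order $(n/m)\log(em/n)$, and at least of order $n/m$ if $n$ is odd or $m\le n2^n$. All constants are independent of the dimension.

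**Key Words:** Variational inequality problem, merit function, monotonicity, coherent orientation, deformed product.

## 1 Introduction

Let $n\ge2$, let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let

$$X:=\{x\in\mathbb R^n\mid g(x):=Cx-d\ge0\},$$

where $C$ has the rows $c_1^T,\dots,c_m^T$. A solution of the variational inequality problem VIP$(X,F)$ is a point $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. We call $(C,d)$ a *description* if $X$ is bounded and $g(x)>0$ for some $x$. In this case $m>n$ and $C$ has rank $n$.

With Fischer's function [10]

$$\varphi(\alpha,\beta):=\sqrt{\alpha^2+\beta^2}-\alpha-\beta$$

and $\psi:=\frac12\varphi^2$, the KKT-points of VIP$(X,F)$ are the zeros of the continuously differentiable function

$$\Psi(x,z):=\tfrac12\|F(x)-C^Tz\|^2+\sum_{i=1}^m\psi(g_i(x),z_i).$$

Facchinei, Fischer and Kanzow [7, Theorem 4.4] proved that a stationary point of $\Psi$ is a KKT-point if the Jacobian $F'(x)$ is positive semidefinite there.

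Several results suggest that this hypothesis leaves much room for improvement. Conditions of $P_0$-type suffice on orthants and boxes [6, 9]. For general constraints, [7] gives a second sufficient condition, extended weak regularity, which involves only signs of determinants. For affine problems, Robinson's normal map [16] needs only coherent orientation on the faces of $X$. See [8] for an account of this theory.

Our aim is to measure the room that is left. We define the *monotonicity defect* of a matrix $M\ne0$ by

$$\nu(M):=\frac{\max\{0,\,-\min_{\|u\|=1}u^TMu\}}{\|M\|}\in[0,1].$$

A stationary point or local minimizer of a merit function is called *spurious* if the function is positive there. For a given description we consider the maps $F(x)=Mx+q$ with $\|M\|=1$, and the following two *tolerances*:

(a) the supremum of $\nu(M)$ over those $M$ for which $\Psi$ has no spurious stationary point, whatever $q$ is;

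(b) the supremum of $\nu(M)$ over those $M$ for which some merit function has no spurious local minimizer, whatever $q$ is.

The merit function in (b) may be designed for the particular pair $(X,M)$. It must be jointly continuous in $q$ and its variables, and have a bounded set of zeros over each solution (Definition 4.1).

Let $\delta_\Psi(n,m)$ and $\delta_*(n,m)$ be the infima of the tolerances (a) and (b) over all descriptions with at most $m$ rows. We prove that there is an absolute constant $K$ such that, for all $m>n\ge2$,

$$\frac1{60}\Big(\frac{n-1}{m}\Big)^2\le\delta_\Psi(n,m)\le K\Big(\frac nm\Big)^2,\tag{1}$$

$$\frac1K\Big(\frac nm\Big)^{\gamma_n}\le\delta_*(n,m)\le K\,\frac nm\log\frac{em}{n}.\tag{2}$$

Here $\gamma_n=1$ for odd $n$ and $\gamma_n=n/(n-1)$ for even $n$. The two sides of (2) thus agree up to the logarithm if $n$ is odd or $m\le n2^n$.

The upper bound in (1) limits every hypothesis on the Jacobian that could replace the one in [7, Theorem 4.4]. The upper bound in (2) shows that changing the merit function does not remove the limitation. One expects monotonicity to become necessary as $X$ approaches a ball, but approximating a ball takes exponentially many facets. By (2), a number of facets *linear* in $n$ already forces monotonicity up to any fixed defect. These bounds concern hypotheses that are valid for all $q$. They say nothing about hypotheses on the values of $F$.

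The different exponents have a geometric cause. The function $\Psi$ is sensitive to all intersections of constraint hyperplanes, and there can be roughly $(m/n)^n$ of them. The normal map is sensitive only to the faces of $X$, and there are at most roughly $(m/n)^{n/2}$ of those.

We know of no earlier quantitative bounds of this kind, but several of our tools have a history. Counting arguments like the one in Lemma 2.1 give lower bounds in frame quantization [11]. Random hyperplane tessellations are studied in [2, 13, 15]. Lemma 2.3 uses the idea of quantizing only the phases of complex Gaussian measurements, see [4, 5], and the use of VC-dimension in this area appears in [2]. Lemma 2.4 is a deformed product construction in the spirit of Amenta and Ziegler [1].

Section 2 contains the geometric constructions. We prove (1) in Section 3 and (2) in Section 4.

**Notation.** We use the Euclidean norm and the associated operator norm. The letters $K,K_0,K_1$ denote absolute constants, and $K$ may differ between statements. The submatrix of $C$ with rows in $J$ is $C_J$, and $\ker C_\emptyset=\mathbb R^n$. A *rescaling* of $(C,d)$ multiplies each $g_i$ by a number $\rho_i>0$. It changes $\Psi$ but not $X$. Subscripts of $\psi$ denote partial derivatives. An *edge direction* of a polytope is a nonzero vector parallel to one of its edges.

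## 2 Orientations and Dense Sets of Directions

If the columns of $Q$ form a basis of a subspace $E$, the *orientation* of $M$ on $E$ is the sign of $\det(Q^TMQ)$. The orientation on $\{0\}$ is $+1$. We first show that finitely many orientation conditions always permit a certain defect.

**Lemma 2.1** *Let $N\ge2$, and let $\mathcal E$ be a family of at most $N$ nonzero subspaces of $\mathbb R^n$. Then there is a matrix $M$ with positive orientation on every $E\in\mathcal E$ and with $\nu(M)\ge\frac18N^{-2/(n-1)}$.*

**Proof.** Define $\theta\in(0,\pi/2)$ by $\sin^{n-1}\theta=1/N$. For a unit vector $y$, the unit vectors $w$ with $|w^Ty|\ge\cos\theta$ have normalized surface measure

$$\frac{\int_0^\theta\sin^{n-2}t\,dt}{\int_0^{\pi/2}\sin^{n-2}t\,dt}
=\sin^{n-1}\theta\;\frac{\int_0^1s^{n-2}(1-s^2\sin^2\theta)^{-1/2}ds}{\int_0^1s^{n-2}(1-s^2)^{-1/2}ds}<\frac1N.$$

Fix a unit vector $p$. If $P_E$ is the orthogonal projector onto $E$, then $y_E:=2P_Ep-p$ is a unit vector. Hence some unit vector $w$ satisfies $|w^Ty_E|<\cos\theta$ for all $E\in\mathcal E$. After a change of sign, $w^Tp\ge0$. Put

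$$\mu:=w^Tp+\cos\theta>0,\qquad M:=\mu I-2pw^T.$$

If the columns of $Q$ are an orthonormal basis of $E\in\mathcal E$ and $k=\dim E$, then

$$\det(Q^TMQ)=\mu^{k-1}(\mu-2w^TP_Ep)=\mu^{k-1}(\cos\theta-w^Ty_E)>0.$$

The symmetric part of $M$ has the eigenvector $p+w$ with eigenvalue $\cos\theta-1\le-\frac12\sin^2\theta$. Since $\|M\|\le4$, the assertion follows. $\square$

In the opposite direction we only need one-dimensional subspaces. A set $U$ of unit vectors is called *$\varepsilon$-dense* if every unit vector is within distance $\varepsilon$ of a line $\mathbb Ru$ with $u\in U$.

**Lemma 2.2** *If $U$ is $\varepsilon$-dense and $\nu(M)>0$, then $u^TMu\le(2\varepsilon^2-\nu(M))\|M\|$ for some $u\in U$.*

**Proof.** Let $v$ be a unit eigenvector of $\frac12(M+M^T)$ for the eigenvalue $\lambda=-\nu(M)\|M\|$. Some $u\in U$ has the form $u=sv+th$ with $h\perp v$, $\|h\|=1$, $s^2+t^2=1$ and $|t|\le\varepsilon$. Then $u^TMu=\lambda+t^2(h^TMh-\lambda)\le\lambda+2\varepsilon^2\|M\|$. $\square$

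Our first dense set is formed by the lines of a hyperplane arrangement. We use two standard facts.

- If a class of sets has VC-dimension $V\ge1$, then for $N$ independent samples the expected supremum, over the class, of the absolute difference between empirical frequency and probability is at most $K_0\sqrt{V/N}$ [17, Theorem 8.3.23].
- The intersections of eight halfspaces in $\mathbb R^{2n}$ form a class of VC-dimension $O(n)$ [3, Lemma 3.2.3].

**Lemma 2.3** *There is a constant $K_1$ with the following property. For all integers $n\ge2$ and $k\ge12$, there are a set $\mathcal A\subset\mathbb R^n$ of at most $K_1nk$ vectors and a finite $(K_1/k)$-dense set $U$ such that each $u\in U$ is orthogonal to $n-1$ linearly independent members of $\mathcal A$.*

**Proof.** For orthonormal vectors $v,h$, let $S(v,h)$ be the set of pairs $(f,f')\in\mathbb R^{2n}$ for which every entry of

$$T:=\begin{pmatrix}f^Tv&f^Th\\ f'^Tv&f'^Th\end{pmatrix}$$

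is within $1/4$ of the corresponding entry of the identity matrix. This set is an intersection of eight halfspaces, and its standard Gaussian measure is an absolute constant $p_0>0$. By the two facts above, there are $N=O(n)$ pairs $(f_i,f_i')$ such that every $S(v,h)$ contains at least $p_0N/2$ of them. Put

$$\mathcal A:=\{\cos(\pi j/k)f_i+\sin(\pi j/k)f_i'\mid 1\le i\le N,\ 0\le j<k\}.$$

Let $U$ be the finite set of unit vectors that are orthogonal to $n-1$ independent members of $\mathcal A$.

Fix a unit vector $v$, and let $J:=\{i\mid (f_i^Tv)^2+(f_i'^Tv)^2\le2\}$. For each $i\in J$, a suitable choice of $j$ gives a vector $a_i\in\mathcal A$, formed from $f_i$ and $f_i'$, with

$$|a_i^Tv|\le\frac{\pi\sqrt2}{2k}\le\frac3k\le\frac14.$$

Let $h\perp v$ be a unit vector. If $(f_i,f_i')\in S(v,h)$, then $i\in J$ and the smallest singular value of $T$ is at least $1/2$. Thus $(a_i^Tv)^2+(a_i^Th)^2\ge1/4$, and so $|a_i^Th|\ge1/4$. By homogeneity,

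$$\sum_{i\in J}|a_i^Th|\ge\frac{p_0N}{8}\|h\|\qquad\text{for all }h\in v^\perp.\tag{3}$$

The convex function $\ell(h):=\sum_{i\in J}|a_i^T(v+h)|$ is therefore coercive on $v^\perp$. Let $h$ be an extreme point of its set of minimizers.

Among the $a_i$ orthogonal to $v+h$ there are $n-1$ independent ones. Otherwise some nonzero $h'\in v^\perp$ would be orthogonal to all of them. Then $\ell(h+th')$ would be affine, and hence constant, near $t=0$, contradicting the choice of $h$. Thus $v+h$ is a multiple of a member of $U$. Finally, (3) gives

$$\frac{p_0N}{8}\|h\|\le\ell(h)+\ell(0)\le2\ell(0)\le\frac{6N}k,$$

so that $\|h\|\le48/(p_0k)$. $\square$

In Section 4 the directions must be realized simultaneously as edges of one polytope. We build this polytope two coordinates at a time.

**Lemma 2.4** *Let $Y\subset\mathbb R^l$ be a polytope having a description with $m_0$ rows, and let $A_1,\dots,A_t\in\mathbb R^{2\times l}$ with $t\ge2$. Then there is a polytope $Y'\subset\mathbb R^{l+2}$ having a description with $m_0+2t$ rows such that $(u,A_ju)$ is an edge direction of $Y'$ for every $j$ and every edge direction $u$ of $Y$.*

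**Proof.** Let $\{y\mid e_i^Ty\le1,\ i=1,\dots,2t\}$ be a regular $2t$-gon with consecutively numbered edges. Let $p_j$ be the common vertex of edges $2j-1$ and $2j$. For $R>0$ put

$$Y':=\{(x,y)\mid x\in Y,\ e_i^T(y-A_{\lceil i/2\rceil}x)\le R,\ i=1,\dots,2t\}.$$

This set is bounded. If $R$ is large, then $(x,0)$ is strictly feasible whenever $x$ is strictly feasible for $Y$.

The inequalities $2j-1$ and $2j$ are both active precisely when $y=Rp_j+A_jx$. For all other $i$ we have $e_i^Tp_j<1$. Hence, for large $R$, the other inequalities hold at these points for every $x\in Y$. The graph of $x\mapsto Rp_j+A_jx$ over $Y$ is therefore a face of $Y'$, and its edges are edges of $Y'$. $\square$

**Proposition 2.5** *For every $n\ge2$ and every even $k\ge14$, there is a description with at most $nk^2\log k$ rows such that the unit edge directions of $X$ are $(8\pi/k)$-dense.*

**Proof.** Put $\varepsilon:=2\pi/k\le1/2$. Consider the following multiplicative subgroup $G$ of $\mathbb C\setminus\{0\}$ and its subset $\Gamma$:

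$$G:=\{\exp(\varepsilon(s+\mathrm it))\mid s,t\in\mathbb Z\},\qquad\Gamma:=\{\zeta\in G\mid\varepsilon/2\le|\zeta|\le2/\varepsilon\}.$$

Then $-1\in G$ and $|\Gamma|\le k\big(1+\frac k\pi\log\frac k\pi\big)\le k^2\log k$.

Write $\mathbb R^n=V_0\times\mathbb C^l$ with $l=\lfloor(n-1)/2\rfloor$, where $V_0=\mathbb R$ for odd $n$ and $V_0=\mathbb C$ for even $n$. In the first case we start with a segment. In the second we start with a regular $k$-gon whose edges are parallel to the $k$th roots of unity. For $j=1,\dots,l$, we apply Lemma 2.4 with the maps

$$(x_0,\dots,x_{j-1})\mapsto\zeta x_{j-1},\qquad\zeta\in\Gamma.$$

The resulting description has at most $k+2l|\Gamma|\le nk^2\log k$ rows. Its edge directions include every $u=(u_0,\dots,u_l)$ with

$$u_0\in G\cap V_0,\qquad u_j/u_{j-1}\in\Gamma\quad(j=1,\dots,l).\tag{4}$$

Let $v=(v_0,\dots,v_l)$ be a unit vector. We first enlarge its small components so that consecutive ratios become bounded. Put

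$$r_j:=\max_i\varepsilon^{|i-j|}|v_i|>0,$$

and let $v_j':=r_jv_j/|v_j|$, with $v_j':=r_j$ if $v_j=0$. Then $\varepsilon\le r_j/r_{j-1}\le1/\varepsilon$, and

$$\|v'-v\|^2\le\sum_j\sum_{i\ne j}\varepsilon^{2|i-j|}|v_i|^2\le\frac{2\varepsilon^2}{1-\varepsilon^2}\le4\varepsilon^2.$$

In particular, $\|v'\|\le2$.

Next we round $v_j'$ to a point $u_j=v_j'e^{\omega_j}\in G$, where the real and imaginary parts of $\omega_j$ are at most $\varepsilon/2$ in absolute value. For odd $n$ we take $\omega_0$ real. Since $e^\varepsilon<2$, the vector $u$ satisfies (4). Moreover, $|e^{\omega_j}-1|\le e^{\varepsilon/\sqrt2}-1\le\varepsilon$. Hence

$$\|u-v\|\le\varepsilon\|v'\|+\|v'-v\|\le4\varepsilon=8\pi/k.\qquad\square$$

## 3 The Tolerance of $\Psi$

With $L:=F(x)-C^Tz$ and $M:=F'(x)$, the equation $\nabla\Psi(x,z)=0$ reads

$$M^TL+\sum_i\psi_1(g_i(x),z_i)\,c_i=0,\qquad\psi_2(g_i(x),z_i)=c_i^TL\quad\text{for all }i.\tag{5}$$

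Conversely, every solution $(x,z,L)$ of (5) gives a stationary point for $F(x)=Mx+q$ if we put $q:=L+C^Tz-Mx$.

The derivatives $\psi_1$ and $\psi_2$ both vanish where $\varphi=0$, and they have the same nonzero sign elsewhere. For $\alpha>0$, the sign of $\psi_2(\alpha,\beta)$ is that of $\beta$. Thus a solution of (5) with $g(x)>0$ and $L\ne0$ satisfies

$$L^TF(x)=\|L\|^2+z^TCL>0.\tag{6}$$

Such a stationary point is spurious. Since $x$ is an interior point with $F(x)\ne0$, it also fails to solve VIP$(X,F)$.

Near any point $(\alpha,0)$ with $\alpha>0$, the function $\psi$ is analytic and

$$\psi(\alpha,\beta)=\frac{\beta^2}{2}-\frac{\beta^3}{2\alpha}+\beta^4R(\alpha,\beta)\tag{7}$$

with an analytic function $R$.

### 3.1 General polytopes

We first identify the weakest hypothesis on the Jacobian that is invariant under rescaling. Condition (a) below, together with $\det M\ne0$, is the extended weak regularity of [7] at a point where no pair $(g_i(x),z_i)$ is complementary. The sufficiency part of the proof follows arguments from that paper.

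**Proposition 3.1** *For a description $(C,d)$ and a matrix $M$, the following statements are equivalent:*

*(a) The orientation of $M$ on $\ker C_J$ is nonnegative for every $J\subseteq\{1,\dots,m\}$.*

*(b) $M+C^TDC$ is nonsingular for every positive diagonal matrix $D$.*

*(c) For every rescaling and every continuously differentiable $F$, each stationary point $(x,z)$ of $\Psi$ with $F'(x)=M$ is a KKT-point.*

**Proof.** Taking a Schur complement and expanding in the diagonal entries of $D^{-1}$ gives

$$\det(M+C^TDC)=\det D\,\det\begin{pmatrix}M&C^T\\-C&D^{-1}\end{pmatrix}=\sum_J\mu_J\prod_{i\in J}D_{ii},$$

where

$$\mu_J:=\det\begin{pmatrix}M&C_J^T\\-C_J&0\end{pmatrix}.$$

If the rows of $C_J$ are dependent, then $\mu_J=0$. Otherwise the sign of $\mu_J$ is the orientation of $M$ on $\ker C_J$ [12, Lemma 3.6]. Since $C$ has rank $n$, some $\mu_J$ is positive. Therefore (a) implies (b).

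If (a) fails, then some $\mu_J$ is negative. Any term with $\mu_J\neq0$ dominates the sum when $D_{ii}=t$ on $J$, $D_{ii}=1/t$ outside $J$, and $t\to\infty$. The determinant thus takes both signs, and (b) fails by continuity.

Assume (b), which is invariant under rescaling. At a stationary point we can write $\psi_1(g_i,z_i)=D_{ii}\psi_2(g_i,z_i)$ with $D_{ii}>0$. Then (5) gives $(M^T+C^TDC)L=0$, so $L=0$. By (5) again, $\varphi(g_i,z_i)=0$ for all $i$. This proves (c).

Finally, suppose that $(M^T+C^TDC)v=0$ for a positive diagonal $D$ and some $v\ne0$. Choose $x$ with $g(x)>0$, and put $L:=sv$ for a small $s>0$. By (7), there are small numbers $\zeta_i$ with $\psi_2(g_i(x),\zeta_i)=c_i^TL$. Because $\psi_1$ and $\psi_2$ have the same sign, we can choose $\rho_i>0$ with

$$\rho_i^2\,\psi_1(g_i(x),\zeta_i)=D_{ii}\,c_i^TL.\tag{8}$$

Put $z_i:=\rho_i\zeta_i$. Since $\nabla\psi$ is positively homogeneous of degree one, $(x,z,L)$ solves (5) for the constraints $\rho_ig_i$. As $L\ne0$, statement (c) fails, even for an affine $F$. $\square$

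**Example 3.2** Let $X=[0,1]^2$ have its usual description, and let

$$M=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad t>2.$$

Condition (a) holds, although $\nu(M)\to1/2$ as $t\to\infty$. Now add the redundant inequality $x_1+x_2\ge-1$. The kernel of the new row is spanned by $u=(1,-1)^T$, and $u^TMu=2-t<0$. So a hyperplane that does not even meet $X$ produces spurious stationary points for a suitable rescaling and a suitable $q$.

The lower bound in (1) now follows in a form that covers nonlinear maps and all rescalings.

**Theorem 3.3** *For every description with at most $m$ rows, there is an open cone of matrices that satisfy Proposition 3.1 (c), and this cone contains a matrix $M$ with*

$$\nu(M)\ge\frac1{60}\Big(\frac{n-1}m\Big)^2.$$

**Proof.** Every nonzero subspace $\ker C_J$ can be defined by at most $n-1$ rows. The number of these subspaces is thus at most

$$\sum_{j=0}^{n-1}\binom mj\le N:=\Big(\frac{em}{n-1}\Big)^{n-1}.$$

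The matrices with positive orientation on all of them form an open cone and satisfy Proposition 3.1 (a). It remains to apply Lemma 2.1 and to note that $8e^2<60$. $\square$

### 3.2 An extremal polytope

Proposition 3.1 produces spurious points only after a rescaling that depends on $M$. The upper bound in (1) needs one description that works for all $M$. We obtain it by replacing each hyperplane of Lemma 2.3 with two nearly opposite inequalities, which can both carry large multipliers.

The following formulas describe $\psi$ at large multipliers. For $t>0$ and $w:=\sqrt{1+\alpha^2t^2}$, we have

$$\varphi(\alpha,1/t)=-\alpha+\frac{\alpha^2t}{1+w},$$

and the partial derivatives of $\varphi$ at this point are $\alpha t/w-1$ and $-\alpha^2t^2/(w+w^2)$. Hence

$$\psi_1(\alpha,1/t)=G_1(\alpha,t),\qquad\psi_2(\alpha,1/t)=t^2G_2(\alpha,t),$$

where $G_1$ and $G_2$ are analytic also at $t=0$, and

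$$G_1(\alpha,t)=\alpha-\tfrac32\alpha^2t+O(t^2),\qquad G_2(\alpha,0)=\tfrac12\alpha^3.\tag{9}$$

**Theorem 3.4** *There is a constant $K$ such that, for all $m>n\ge2$, some description with at most $m$ rows has the following properties. Whenever $\|M\|=1$ and $\nu(M)\ge K(n/m)^2$:*

*(a) there is a vector $q$ such that $\Psi$, formed with $F(x)=Mx+q$, has a spurious stationary point;*

*(b) there are a rescaling and a vector $q$ such that $\Psi$ has a spurious strict local minimizer.*

*In both cases the $x$-part of the point lies in the interior of $X$ and does not solve VIP$(X,F)$.*

**Proof.** Put $k:=\lfloor m/(2K_1n)\rfloor$. If $k<12$ or $k\le K_1$, then $m/n$ is bounded by an absolute constant. For large $K$ no matrix then satisfies the hypothesis, and we may take a simplex.

Otherwise let $\mathcal A$ and $U$ be given by Lemma 2.3, and put $\varepsilon:=K_1/k<1$. Since $\varepsilon\le4K_1^2n/m$, we can choose $K$ so that the hypothesis implies $\nu(M)\ge3\varepsilon^2$. The set $U$ contains two nonparallel vectors, so $\mathcal A$ spans $\mathbb R^n$.

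Choose $r\in\mathbb R^n$ that is orthogonal to no member of $U$. After changing signs in $U$, we have $r^Tu>0$ for all $u\in U$. For $\eta>0$, consider the at most $m$ inequalities

$$1+(a+\eta r)^Tx\ge0,\qquad1+(-a+\eta r)^Tx\ge0\qquad(a\in\mathcal A).\tag{10}$$

For small $\eta$ they form a description, and $c_i^Tu\ne0$ for all its rows $c_i^T$ and all $u\in U$.

By Lemma 2.2, each matrix under consideration belongs to one of the finitely many compact sets

$$\mathcal M_u:=\{M\mid\|M\|=1,\ u^TMu\le-\varepsilon^2\},\qquad u\in U.$$

It is therefore enough to fix $u$ and to prove (a) and (b) for all sufficiently small $\eta$, uniformly in $M\in\mathcal M_u$.

Let $a_1,\dots,a_{n-1}\in\mathcal A$ be a basis of $u^\perp$. We call the $2(n-1)$ rows $c_j^\pm:=\pm a_j+\eta r$ *special* and all other rows *ordinary*. There are unique numbers $\sigma_0,\lambda_1,\dots,\lambda_{n-1}$ with

$$\sigma_0M^Tu+2(n-1)r+2\sum_j\lambda_ja_j=0.\tag{11}$$

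They depend continuously on $M\in\mathcal M_u$. Multiplication by $u^T$ shows that

$$\sigma_0=-\frac{2(n-1)\,r^Tu}{u^TMu}>0.$$

(a) We look for a solution of (5) of the form

$$x=\eta\xi\ \ (\xi\in r^\perp),\qquad L=\eta\sigma u,\qquad z_j^\pm=\frac1{\eta\theta_j^\pm},\qquad z_i=\eta\zeta_i,$$

where $z_j^\pm$ belongs to the special row $c_j^\pm$ and $i$ runs through the ordinary rows. The special constraints have the values $g_j^\pm=1\pm\eta a_j^T\xi$. With $A_j^\pm:=G_1(g_j^\pm,\eta\theta_j^\pm)$, system (5) becomes

$$\begin{aligned}
(\theta_j^\pm)^2\,G_2(g_j^\pm,\eta\theta_j^\pm)&=\sigma\,r^Tu,\\
\eta^{-1}\psi_2(g_i,\eta\zeta_i)&=\sigma\,c_i^Tu,\\
\sigma M^Tu+\sum_j\Big[\frac{A_j^+-A_j^-}{\eta}\,a_j+(A_j^++A_j^-)\,r\Big]+\sum_i\frac{\psi_1(g_i,\eta\zeta_i)}{\eta}\,c_i&=0.
\end{aligned}$$

This is a square system in the unknowns $(\sigma,\xi,\theta,\zeta)$. The expressions divided by $\eta$ are analytic and vanish at $\eta=0$, so the system extends analytically to $\eta=0$. By (7) and (9), it there takes the form

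$$\begin{aligned}
\tfrac12(\theta_j^\pm)^2&=\sigma\,r^Tu,\\
\zeta_i&=\sigma\,(c_i^0)^Tu,\\
\sigma M^Tu+\sum_j\big[2a_j^T\xi-\tfrac32(\theta_j^+-\theta_j^-)\big]a_j+2(n-1)r&=0,
\end{aligned}\tag{12}$$

where $c_i^0$ is the value of $c_i$ at $\eta=0$.

The vectors $a_1,\dots,a_{n-1},r$ form a basis of $\mathbb R^n$. So there is a unique $\xi\in r^\perp$ with $a_j^T\xi=\lambda_j$ for all $j$. By (11), this $\xi$ solves (12) together with

$$\sigma=\sigma_0,\qquad\theta_j^\pm=\sqrt{2\sigma_0r^Tu}>0,\qquad\zeta_i=\sigma_0(c_i^0)^Tu.$$

The Jacobian of (12) at this solution is nonsingular. Indeed, consider a vector in its kernel. Multiplying the linearization of the last equation by $u^T$ shows that its $\sigma$-component is zero. The first two equations then show that its $\theta$- and $\zeta$-components are zero. The last equation now shows that its $\xi$-component is zero.

By the implicit function theorem and the compactness of $\mathcal M_u$, the system is solvable for all small $\eta>0$ and all $M\in\mathcal M_u$, with uniformly bounded unknowns and with $\sigma,\theta_j^\pm>0$. For small $\eta$ we then have $g(x)>0$ and $L\ne0$. Assertion (a) follows from (6).

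(b) Put $v:=-\sigma_0u$. Equation (11) can be written as

$$M^Tv=\sum_j\big[(\eta^{-1}+\lambda_j)\,c_j^++(\eta^{-1}-\lambda_j)\,c_j^-\big].$$

Fix $\eta$ so small that all these coefficients are positive for every $M\in\mathcal M_u$. The special rows span $\mathbb R^n$ and satisfy $(c_j^\pm)^Tv<0$.

Now fix $M$. Give each ordinary row the coefficient $f_i:=-\tau c_i^Tv$, with a small $\tau>0$, and correct the coefficients of the special rows by $O(\tau)$ so that the sum remains $M^Tv$. With $i$ running through all rows, we obtain numbers $f_i$ such that

$$M^Tv=\sum_if_ic_i,\qquad f_i\,c_i^Tv<0\ \text{ for all }i,\qquad Q:=\sum_if_ic_ic_i^T\ \text{ is positive definite}.$$

Thus $D_{ii}:=-f_i/(c_i^Tv)$ is positive and $(M^T+C^TDC)v=0$.

We apply the last construction in the proof of Proposition 3.1 with $x=0$ and $L=sv$. For small $s>0$, it gives a rescaling, a vector $q$, and a stationary point to which (6) applies. Here $g_i(0)=1$, $\zeta_i=s\,c_i^Tv+O(s^2)$, and (8) reads $\rho_i^2\psi_1(1,\zeta_i)=-sf_i$. By (7), at the point $(1,\zeta_i)$ we have

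$$\psi_1=\tfrac12\zeta_i^3+O(s^4),\quad\psi_{11}=-\zeta_i^3+O(s^4),\quad\psi_{12}=O(s^2),\quad\psi_{22}=1+O(s).$$

Consequently,

$$\rho_i^2\psi_{11}=2sf_i+O(s^2),\qquad\rho_i^{-2}=\kappa_is^2+O(s^3),\qquad\kappa_i:=-\frac{(c_i^Tv)^3}{2f_i}>0.$$

In the variables $x$ and $y_i:=\rho_iz_i$, the rescaled merit function is

$$\tfrac12\|Mx+q-C^Ty\|^2+\sum_i\rho_i^2\,\psi\big(g_i(x),y_i/\rho_i^2\big).$$

The first term is convex. At our stationary point, the Hessian of the second term is

$$\begin{pmatrix}2sQ+O(s^2)&O(s^2)\\O(s^2)&s^2\operatorname{diag}(\kappa_i)+O(s^3)\end{pmatrix}.$$

After multiplication on both sides by $\operatorname{diag}(s^{-1/2}I,s^{-1}I)$, this matrix converges as $s\to0$ to the positive definite matrix with diagonal blocks $2Q$ and $\operatorname{diag}(\kappa_i)$. So the stationary point is a strict local minimizer for small $s$. $\square$

Theorems 3.3 and 3.4 (a) together prove (1).

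## 4 The Tolerance of Arbitrary Merit Functions

We now drop the particular form of $\Psi$.

**Definition 4.1** *A* merit function *for a polytope $X$ and a matrix $M$ consists of a closed subset $W$ of a Euclidean space and continuous maps $\chi:W\to\mathbb R^n$ and $\Theta:\mathbb R^n\times W\to[0,\infty)$ such that, for every $q\in\mathbb R^n$:*

*(i) $\chi$ maps the zero set of $\Theta(q,\cdot)$ onto the solution set of VIP$(X,Mx+q)$;*

*(ii) for every solution $x$, the zeros of $\Theta(q,\cdot)$ in $\chi^{-1}(x)$ form a bounded set.*

Local minimizers of $\Theta(q,\cdot)$ are understood relative to $W$.

The definition covers $\Psi$, with or without sign constraints on $z$, because strict feasibility bounds the multipliers. It also covers the natural residual and the gap, regularized gap and D-gap functions, see [8]. A further example is the normal map residual

$$\Theta_{\rm nor}(q,y):=\|M\Pi(y)+q+y-\Pi(y)\|^2,$$

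where $\Pi$ is the projector onto $X$, $W=\mathbb R^n$ and $\chi=\Pi$.

### 4.1 General polytopes

We use two known theorems.

- The map $y\mapsto M\Pi(y)+y-\Pi(y)$ is a homeomorphism of $\mathbb R^n$ if $M$ has positive orientation on the subspace parallel to each nonempty face of $X$ (Robinson [16]).
- An $n$-dimensional polytope has no more faces than the dual of the cyclic polytope with the same number of facets (McMullen [14]). If this number is at most $m$, that dual is a simple polytope with at most $2\binom m{\lfloor n/2\rfloor}$ vertices.

**Theorem 4.2** *For every description with at most $m$ rows, there is a matrix $M$ with $\|M\|=1$ and*

$$\nu(M)\ge\frac1{35000}\Big(\frac nm\Big)^{\gamma_n},\qquad\gamma_n=\frac{2\lfloor n/2\rfloor}{n-1},$$

*such that, for every $q$, VIP$(X,Mx+q)$ has exactly one solution and $\Theta_{\rm nor}(q,\cdot)$ has no spurious local minimizer.*

**Proof.** Put $l:=\lfloor n/2\rfloor$. Each vertex of a simple $n$-dimensional polytope lies in $2^n$ faces. Hence $X$ has at most $N:=2^{n+1}(em/l)^l$ nonempty faces. Since $l\ge n/3$ and $\gamma_n\le2$,

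$$8N^{2/(n-1)}\le8\cdot64\,(3e)^2\Big(\frac mn\Big)^{\gamma_n}\le35000\Big(\frac mn\Big)^{\gamma_n}.$$

Apply Lemma 2.1 to the nonzero subspaces parallel to the faces of $X$, and normalize the resulting matrix. Its normal map is a homeomorphism, which gives unique solvability. The distance of an open map from a fixed point has no local minimum with a positive value, which gives the last assertion. $\square$

This is the lower bound in (2). For even $n$ and $m\le n2^n$ we have $(n/m)^{\gamma_n}\ge n/(4m)$.

### 4.2 A polytope that restricts all merit functions

An edge with negative orientation creates an isolated solution that disappears under a small change of $q$. No continuous merit function can lose such a zero without leaving a local minimizer behind.

**Lemma 4.3** *If $X$ has an edge direction $u$ with $u^TMu<0$, then every merit function for $X$ and $M$ has a spurious local minimizer for some $q$.*

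**Proof.** Let $\|u\|=1$, and let $\bar x$ be the endpoint from which the edge extends in the direction $u$. Choose $p$ such that the edge is the set of minimizers of $p^Tx$ on $X$. Put

$$q_t:=p-M\bar x-tu,\qquad F_t(x):=Mx+q_t.$$

Since $X$ has finitely many vertices, there is a number $\tau>0$, smaller than the length of the edge, with the following property. If $\|x-\bar x\|\le\tau$ and $0\le t\le\tau$, then all minimizers of $y\mapsto F_t(x)^Ty$ on $X$ lie on the edge.

For such $t$, a solution $x$ of VIP$(X,F_t)$ with $\|x-\bar x\|\le\tau$ must therefore have the form $\bar x+su$ with $0\le s\le\tau$. As $u$ is a feasible direction at this point,

$$0\le u^TF_t(x)=s\,u^TMu-t,$$

which forces $s=t=0$. Thus $\bar x$ is the only solution in this ball for $t=0$, and the ball contains no solution for $0<t\le\tau$.

Let $Z$ be the set of zeros of $\Theta(q_0,\cdot)$ in $\chi^{-1}(\bar x)$. It is nonempty and compact. Choose $\beta>0$ so small that $\chi$ maps the compact set

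$$B:=\{w\in W\mid\operatorname{dist}(w,Z)\le\beta\}$$

into the above ball. Then $\Theta(q_0,\cdot)$ is positive on the compact, possibly empty, set

$$S:=\{w\in W\mid\operatorname{dist}(w,Z)=\beta\}.$$

By continuity, for small $t>0$ the minimum of $\Theta(q_t,\cdot)$ on $B$ is attained outside $S$. The minimizing point is a local minimizer on $W$. Its value is positive because $\chi(B)$ contains no solution. $\square$

**Theorem 4.4** *There is a constant $K$ such that, for all $m>n\ge2$, some description with at most $m$ rows has the following property. If*

$$\nu(M)\ge K\,\frac nm\log\frac{em}n,$$

*then every merit function for $X$ and $M$, in the sense of Definition 4.1, has a spurious local minimizer for some $q$.*

**Proof.** Put $t:=m/n$. If $t<14^2\log14$, then for large $K$ no matrix satisfies the hypothesis, and we may take a simplex.

Otherwise let $k\ge14$ be the largest even integer with $k^2\log k\le t$. Then

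$$t<(k+2)^2\log(k+2)\le4k^2\log t.$$

Proposition 2.5 gives a description with at most $m$ rows whose unit edge directions are $\varepsilon$-dense, where

$$2\varepsilon^2=\frac{128\pi^2}{k^2}<512\pi^2\,\frac{\log t}t.$$

If $K\ge512\pi^2$, Lemma 2.2 provides an edge direction $u$ with $u^TMu<0$. The assertion follows from Lemma 4.3. $\square$

This completes the proof of (2). We conclude by comparing the two tolerances.

**Corollary 4.5** *Let $n\ge3$, and let $m/n$ exceed a suitable absolute constant. For the description in Theorem 3.4, there is a matrix $M$ such that VIP$(X,Mx+q)$ has a unique solution and $\Theta_{\rm nor}(q,\cdot)$ has no spurious local minimizer for every $q$, while both conclusions of Theorem 3.4 hold.*

**Proof.** Since $\gamma_n\le4/3$, the matrix of Theorem 4.2 satisfies the hypothesis of Theorem 3.4 when $m/n$ is large. $\square$

The advantage of the normal map depends on knowing the right-hand side $d$. For hypotheses that involve only $M$ and $C$, no merit function improves the order in (1).

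**Corollary 4.6** *There is a constant $K$ such that, for all $m>n\ge2$, some matrix $C$ with at most $m$ rows has the following property. Whenever $\nu(M)\ge K(n/m)^2$, there is a vector $d$ such that $(C,d)$ is a description and every merit function for $X$ and $M$ has a spurious local minimizer for some $q$.*

**Proof.** As in the proof of Theorem 3.4, we may assume that $m/n$ is large. Let $C$ be the matrix of (10) with $\eta=0$. That proof gives a vector $u$ with $u^TMu<0$ which is orthogonal to $n-1$ independent rows of $C$. Extend these rows to a basis by one further row. Put $d_i:=0$ for the rows of this basis and $d_i:=-1$ for all others.

Then $X$ is bounded, and near the origin it is a simplicial cone with an edge parallel to $u$. Interior points of this cone close to the origin are strictly feasible. Lemma 4.3 now applies. $\square$

**Remark 4.7** The bounds in (2) leave two gaps. We do not know whether the logarithm is necessary. It enters only through the range of moduli in the set $\Gamma$ of Proposition 2.5. For fixed even $n\ge4$ and $m\to\infty$, we also do not determine the exponent between $1$ and $n/(n-1)$.
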